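# A Short Proof of Linear Convergence of the Dual Gradient Projection Algorithm for Quadratically Constrained Convex Minimization

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the theorem of Beck and Teboulle that their dual of a quadratically constrained convex program satisfies a gradient error bound, so that gradient projection solves it at a linear rate. Completing a square yields an exact formula for the optimality gap, whose terms bound the residuals of a single linear system.

*Key words*: quadratically constrained problems; gradient projection; error bounds; quadratic growth; linear convergence
*MSC subject classification*: Primary: 90C25; secondary: 90C20, 65K05

## 1. Introduction.

Error bounds are the usual substitute for strong convexity in the analysis of gradient methods. If the length of a step controls the distance to the optimal set, a linear rate follows in a few lines. The difficulty is to verify such a bound. For polyhedral problems, Luo and Tseng [7] did so by combining the invariance of the gradient on the optimal set with the bound of Hoffman [5] for linear systems. Curved constraints are more delicate. For the related dual method of Dykstra, Wang and Pong [12] obtain rates under a genericity assumption, and Slater's condition alone does not suffice over general convex sets; see the erratum of Necoara and Fercoq [8].

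Beck and Teboulle [2] considered the minimization of a strictly convex quadratic function over an intersection of ellipsoids. They constructed a smooth dual problem with affine constraints and proved, without any nondegeneracy assumption, that it satisfies a gradient error bound (GREB). Their dual gradient projection (DGP) algorithm therefore converges linearly. The proof occupies about half of their paper. It localizes the bound, reduces it to line segments, describes the optimal set as a polyhedron, selects representatives of its faces, and estimates one-sided second derivatives in four cases and their subcases.

We are not aware of a second proof in print, but a shorter one can be assembled from later general theory, which is the work closest to ours. In reproving an error bound of Tseng [11], Zhou and So [13, §4.3] showed that the subdifferential of the Euclidean norm is metrically subregular. Drusvyatskiy and Lewis [3, §§3–4] use the equivalence of subregularity and quadratic growth, and show that such growth passes to Moreau envelopes and separable sums; see also Li and Pong [6]. Up to linear terms and changes of variables, the dual objective in [2] is a sum of Moreau envelopes of norms. One can thus finish by describing the optimal set as an intersection of polyhedra and applying Hoffman's bound, which, as observed in [3, §4], removes the need for strict complementarity.

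The proof given here keeps only the last ingredient, in a special case that we prove in a paragraph. Everything before it is replaced by one identity, obtained by expanding a square. No subregularity, Moreau envelope calculus, localization, or classification of the blocks of a solution is needed. The identity also supplies the convexity and smoothness estimate required by the algorithm, so no result of [2] or of the other cited works is assumed. Its starting point is the familiar half-quadratic device of writing a function as a minimum of quadratics; see Geman and Reynolds [4] and Bach et al. [1, §1.4.2]. Our contribution is to observe that the auxiliary variables of this device turn the error bound into a statement about a linear system.

Section 2 recalls the problem and proves the identity. Section 3 derives the error bound and the linear rate. An appendix verifies that the dual is solvable and recovers the primal solution.

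## 2. The dual of (QCQP).

### 2.1. The problem and the algorithm.

Let $Q_0,\dots,Q_m$ be positive definite $n\times n$ matrices, and suppose that

$$\text{(QCQP)}\quad \text{minimize}\{x^TQ_0x+2b_0^Tx:\ x^TQ_ix+2b_i^Tx\le c_i,\ i=1,\dots,m\}$$

is strictly feasible. Beck and Teboulle append a redundant constraint of the same form, with index $m+1$, such that $Q_0=\sum_{i=1}^{m+1}\beta_iQ_i$ with all $\beta_i>0$. From now on, $i$ ranges over $1,\dots,m+1$. We write $\|\cdot\|$ for the Euclidean norm and put

$$\|u\|_i=\sqrt{u^TQ_i^{-1}u},\qquad g_i(u)=\begin{cases}\|u\|_i^2&\text{if }\|u\|_i\le1,\\ 2\|u\|_i-1&\text{if }\|u\|_i>1.\end{cases}$$

Their dual problem, in the variable $\eta=(\eta_i)_i\in\mathbb R^{(m+1)n}$, is

$$\text{(DQCQP)}\quad \text{minimize}\Big\{f(\eta)=\sum_i\big(\delta_ig_i(\eta_i)-h_i^T\eta_i\big):\ \eta\in S\Big\},$$

where $S=\{\eta:A\eta=e\}$ and $A\eta=\sum_i\alpha_i\eta_i$. The positive numbers $\alpha_i,\delta_i$ and the vectors $h_i,e$ are listed in the appendix. Their values do not matter in §§2–3. We only need the optimal set $X^*$ to be nonempty, which is a standing hypothesis in [2, §3] and follows from strict feasibility (Lemma A.1). The optimal value is denoted by $f^*$, the projection onto a closed convex set $C$ by $P_C$, and the distance to $C$ by $d(\cdot,C)$.

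**DGP Algorithm.** Let $L=2\max_i\{\delta_i/\lambda_{\min}(Q_i)\}$. Given any $\eta^0\in\mathbb R^{(m+1)n}$ and $t\in(0,2/L)$, iterate

$$\eta^{k+1}=P_S(\eta^k-t\nabla f(\eta^k)).$$

Let $W=\ker A$. Since $S$ is a translate of $W$, we have $P_Sy-P_Sy'=P_W(y-y')$ for all $y,y'$.

### 2.2. An identity for the dual objective.

Put $\rho_i(u)=\max\{1,\|u\|_i\}$. Then

$$g_i(u)=\min_{r\ge1}\Big\{\frac{\|u\|_i^2}{r}+r-1\Big\},\qquad \nabla g_i(u)=\frac{2Q_i^{-1}u}{\rho_i(u)}. \tag{1}$$

Indeed, the expression in braces has derivative $1-\|u\|_i^2/r^2$, so its minimum is attained at $r=\rho_i(u)$. The gradient formula holds because $g_i$ is a continuously differentiable function of $\tau=\|u\|_i^2$ with derivative $1/\max\{1,\sqrt\tau\}$. In particular, $f$ is differentiable, and $\nabla f(\zeta)\perp W$ for every $\zeta\in X^*$.

The following lemma computes the linearization error

$$D(\eta,\zeta)=f(\eta)-f(\zeta)-\langle\nabla f(\zeta),\eta-\zeta\rangle .$$

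For a vector $r$, the notation $r\ge\mathbf 1$ means that all its components are at least $1$.

**Lemma 2.1 (Completing the Square).** *Fix $\zeta\in\mathbb R^{(m+1)n}$, and define*

$$p_i=\frac{\zeta_i}{\rho_i(\zeta_i)},\qquad w_i=\delta_i(1-\|p_i\|_i^2)\ge0,$$

$$\Phi(\eta,r)=\sum_i\frac{\delta_i}{r_i}\|\eta_i-r_ip_i\|_i^2+\sum_iw_i(r_i-1).$$

*Then, for every $\eta$,*

$$D(\eta,\zeta)=\min_{r\ge\mathbf 1}\Phi(\eta,r), \tag{2}$$

*and the minimum is attained at $r_i=\rho_i(\eta_i)$.*

**Proof.** Expanding the squares gives

$$\Phi(\eta,r)=\sum_i\delta_i\Big(\frac{\|\eta_i\|_i^2}{r_i}+r_i-1-2p_i^TQ_i^{-1}\eta_i+\|p_i\|_i^2\Big).$$

By (1), the minimum is attained at $r_i=\rho_i(\eta_i)$. Since the $i$th block of $\nabla f(\zeta)$ is $2\delta_iQ_i^{-1}p_i-h_i$, the minimum equals $f(\eta)-\langle\nabla f(\zeta),\eta\rangle+\sum_i\delta_i\|p_i\|_i^2$. The two sides of (2) thus differ by a constant. Both vanish at $\eta=\zeta$, because $\zeta_i=\rho_i(\zeta_i)p_i$, and $w_i=0$ whenever $\rho_i(\zeta_i)>1$. □

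**Corollary 2.1.** *For all $\eta$ and $\zeta$,*

$$D(\eta,\zeta)\ge\frac1{2L}\|\nabla f(\eta)-\nabla f(\zeta)\|^2. \tag{3}$$

*In particular, $f$ is convex.*

**Proof.** Let $r_i=\rho_i(\eta_i)$ and $u_i=\eta_i-r_ip_i$. By (1), the $i$th block of $\nabla f(\eta)-\nabla f(\zeta)$ is $2\delta_iQ_i^{-1}u_i/r_i$. Its squared norm is at most

$$\frac{4\delta_i^2\|u_i\|_i^2}{\lambda_{\min}(Q_i)\,r_i^2}\le 2L\,\frac{\delta_i}{r_i}\|u_i\|_i^2 .$$

Sum over $i$ and use (2). □

## 3. The error bound and the rate of convergence.

### 3.1. Preliminaries.

For a fixed $t>0$, let $T(\eta)=\|P_S(\eta-t\nabla f(\eta))-\eta\|$. Following [2], we say that **GREB** holds if each bounded set $B$ admits a constant $\sigma_B>0$ with

$$d(\eta,X^*)\le\sigma_BT(\eta)\quad\text{for all }\eta\in B\cap S .$$

Besides Lemma 2.1, its proof uses only the following special case of Hoffman's bound [5].

**Lemma 3.1.** *Let $F$ be an affine map between Euclidean spaces such that $M=\{s\ge\mathbf 1:F(s)=0\}$ is nonempty. Then there is $\kappa>0$ such that $d(r,M)\le\kappa\|F(r)\|$ for all $r\ge\mathbf 1$.*

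**Proof.** Otherwise, there are $r^k\ge\mathbf 1$ with $d(r^k,M)>k\|F(r^k)\|$. Let $s^k=P_Mr^k$ and $v^k=(r^k-s^k)/\|r^k-s^k\|$. The linear part $F_0$ of $F$ satisfies $\|F_0v^k\|<1/k$, so along a subsequence $v^k$ tends to a unit vector $v$ with $F_0v=0$. Fix $k$ so far along this subsequence that $\langle v^k,v\rangle>0$, and that $v_i^k<0$ whenever $v_i<0$. For such $i$ we have $s_i^k>r_i^k\ge1$. Hence $s^k+\tau v\in M$ for small $\tau>0$. Since $\langle r^k-s^k,v\rangle>0$, for small $\tau>0$ this point is closer to $r^k$ than $s^k$ is, a contradiction. □

### 3.2. GREB holds for (DQCQP).

When $\zeta$ is optimal and $\eta$ is feasible, the left side of (2) is the optimality gap. The right side measures the violation of equations that are linear in $(\eta,r)$. This leads directly to the main result.

**Theorem 3.1 (Quadratic Growth and GREB).** *For every bounded set $B$ there is $\mu>0$ such that, for all $\eta\in B\cap S$,*

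$$\mu\,d(\eta,X^*)^2\ \le\ f(\eta)-f^*\ \le\ \langle\nabla f(\eta),\eta-P_{X^*}\eta\rangle\ \le\ t^{-1}T(\eta)\,d(\eta,X^*). \tag{4}$$

*In particular, GREB holds with $\sigma_B=1/(t\mu)$.*

**Proof.** The second inequality is convexity. The third is the Cauchy–Schwarz inequality, because $\eta-P_{X^*}\eta\in W$ and $T(\eta)=t\|P_W\nabla f(\eta)\|$ on $S$.

For the first, apply Lemma 2.1 with a fixed $\zeta\in X^*$. Since $\nabla f(\zeta)\perp W$,

$$f(\eta)-f^*=\min_{r\ge\mathbf 1}\Phi(\eta,r)\quad\text{for all }\eta\in S. \tag{5}$$

Write $r\circ p=(r_ip_i)_i$, and define

$$F(r)=\Big(A(r\circ p)-e,\ \sum_iw_i(r_i-1)\Big),\qquad M=\{s\ge\mathbf 1:F(s)=0\}.$$

The set $M$ contains $(\rho_i(\zeta_i))_i$, so Lemma 3.1 provides a constant $\kappa$. If $s\in M$, then $s\circ p\in S$ and $\Phi(s\circ p,s)=0$, whence $s\circ p\in X^*$ by (5).

Now let $\eta\in B\cap S$, and put $\Delta=f(\eta)-f^*$, $r_i=\rho_i(\eta_i)$, and $u=\eta-r\circ p$. Then (5) reads

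$$\Delta=\sum_i\frac{\delta_i}{r_i}\|u_i\|_i^2+\sum_iw_i(r_i-1),$$

with all terms nonnegative. As $B$ is bounded, there is $K>0$, independent of $\eta$, such that $\Delta$ and all the numbers $r_i\lambda_{\max}(Q_i)/\delta_i$ are at most $K^2$. Using $\|u_i\|^2\le\lambda_{\max}(Q_i)\|u_i\|_i^2$, we get

$$\|u\|\le K\sqrt\Delta,\qquad 0\le\sum_iw_i(r_i-1)\le\Delta\le K\sqrt\Delta .$$

Since $A(r\circ p)-e=-Au$, it follows that $\|F(r)\|\le(1+\|A\|)K\sqrt\Delta$. With $s=P_Mr$ and $a=\max_i\|p_i\|$, we conclude that

$$d(\eta,X^*)\le\|\eta-s\circ p\|\le\|u\|+a\|r-s\|\le K\big(1+a\kappa(1+\|A\|)\big)\sqrt\Delta .$$

This is the first inequality, with $\mu=K^{-2}\big(1+a\kappa(1+\|A\|)\big)^{-2}$. □

Beck and Teboulle [2, Theorem 3.5] state their result in terms of derivatives along directions in the normal cone $N_{X^*}(\eta^*)$. That form is also contained in (4).

**Corollary 3.1 (The Directional Form).** *Let $B$ and $\mu$ be as in Theorem 3.1, and let $\epsilon>0$ be arbitrary. If $\eta^*\in X^*$, $v\in W\cap N_{X^*}(\eta^*)$, $\|v\|=\epsilon$, $\beta>0$, and $\eta^*+\beta v\in B$, then*

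$$\frac1\beta\,\frac{d}{d\beta}f(\eta^*+\beta v)\ge\mu\epsilon^2 .$$

**Proof.** The point $\eta=\eta^*+\beta v$ lies in $B\cap S$, and $P_{X^*}\eta=\eta^*$. Thus (4) gives $\mu\beta^2\epsilon^2\le\beta\langle\nabla f(\eta),v\rangle$. □

**Remark 3.1.** In [2], $\epsilon$ must be small, and the lower bound is expressed through a sufficiently small number $\xi>0$ obtained by compactness. Here $\epsilon$ is unrestricted, and the one constant obtained by compactness is $\kappa$. We do not compare the numerical sizes of the two bounds. Our proof uses neither the special form of $A$ nor boundedness of $X^*$.

### 3.3. Linear convergence of DGP.

The passage from (3) and (4) to a linear rate is standard; compare Polyak [10], Nesterov [9, §2.1], and [2, §3.1]. We include it to cover every admissible step size and every starting point.

**Theorem 3.2 (Linear Rate of DGP).** *Let $\{\eta^k\}$ be generated by DGP with $t\in(0,2/L)$, and put $d_k=d(\eta^k,X^*)$. There is $q\in(0,1)$ such that*

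$$d_{k+1}\le q\,d_k\quad\text{for all }k\ge0 .$$

*Moreover, $\eta^k$ converges to some $\eta^\infty\in X^*$, and for $k\ge1$,*

$$\|\eta^k-\eta^\infty\|\le2d_0\,q^k,\qquad 0\le f(\eta^k)-f^*\le\frac{d_0^2}{t(2-tL)}\,q^{2k}.$$

**Proof.** Let $\theta=t(2-tL)>0$, $\zeta\in X^*$, and $y=\nabla f(\eta^k)-\nabla f(\zeta)$. By (3), the number

$$\langle y,\eta^k-\zeta\rangle=D(\eta^k,\zeta)+D(\zeta,\eta^k)$$

is at least $\|y\|^2/L$, and also at least $D(\eta^k,\zeta)$. As $\zeta$ is a fixed point of the iteration, $\eta^{k+1}-\zeta=P_W(\eta^k-\zeta-ty)$. Therefore

$$\begin{aligned}\|\eta^{k+1}-\zeta\|^2&\le\|\eta^k-\zeta\|^2-2t\langle y,\eta^k-\zeta\rangle+t^2\|y\|^2\\&\le\|\eta^k-\zeta\|^2-\theta D(\eta^k,\zeta).\end{aligned} \tag{6}$$

The iterates thus form a bounded set $B$. Take $\mu$ from Theorem 3.1, decreased if necessary so that $\theta\mu<1$. Whenever $\eta^k\in S$, and so for all $k\ge1$, the choice $\zeta=P_{X^*}\eta^k$ gives

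$$d_{k+1}^2\le d_k^2-\theta(f(\eta^k)-f^*)\le(1-\theta\mu)d_k^2. \tag{7}$$

Set $q=\sqrt{1-\theta\mu}$. If $\eta^0\notin S$, the same choice of $\zeta$ still gives $d_1<d_0$. This follows from (3) and (6) if $y\ne0$, and from $\eta^1-\zeta=P_W(\eta^0-\zeta)$ with $\eta^0-\zeta\notin W$ if $y=0$. In that event, replace $q$ by $\max\{q,d_1/d_0\}$.

The bound on the function values follows from the first inequality in (7). Finally, by (6), all iterates $\eta^j$ with $j\ge k$ lie within distance $d_k$ of $P_{X^*}\eta^k$, so $\|\eta^j-\eta^k\|\le2d_k$. The sequence is therefore Cauchy, its limit lies in $X^*$, and letting $j\to\infty$ gives the remaining bound. □

## Appendix.

This appendix relates (DQCQP) to the primal data. With $\gamma_i=c_i+b_i^TQ_i^{-1}b_i$, the $i$th primal constraint reads $\|Q_ix+b_i\|_i\le\sqrt{\gamma_i}$, and the dual data are

$$\alpha_i=\beta_i\sqrt{\gamma_i},\qquad\delta_i=\beta_i\gamma_i,\qquad h_i=-2\alpha_iQ_i^{-1}b_i,\qquad e=b_0-\sum_i\beta_ib_i .$$

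The formula for $h_i$ printed in [2, Theorem 2.1] omits the factor $\beta_i$ that arises in its derivation. This has no effect on §§2–3, which apply to any vectors $h_i$ for which $X^*\neq\varnothing$.

**Lemma A.1.** *If* (QCQP) *is strictly feasible, then $X^*$ is nonempty.*

**Proof.** A strictly feasible point $\hat x$ is interior to the feasible set, and hence also to the redundant ellipsoid. Thus $\epsilon_i=\sqrt{\gamma_i}-\|Q_i\hat x+b_i\|_i>0$ for every $i$. For $\eta\in S$, the bound $g_i(u)\ge2\|u\|_i-1$ and the Cauchy–Schwarz inequality give

$$f(\eta)+2\hat x^Te=\sum_i\Big(\delta_ig_i(\eta_i)+2\alpha_i(Q_i\hat x+b_i)^TQ_i^{-1}\eta_i\Big)\ge\sum_i\big(2\alpha_i\epsilon_i\|\eta_i\|_i-\delta_i\big).$$

So the continuous function $f$ is coercive on the nonempty closed set $S$, and attains its minimum there. □

**Lemma A.2.** *Let $x^*$ solve* (QCQP), *and let $x_i(\eta)=-\nabla_if(\eta)/(2\alpha_i)$, where $\nabla_if$ is the $i$th block of $\nabla f$. Then*

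$$\|x_i(\eta)-x^*\|^2\le\frac{L}{2\alpha_i^2}\,(f(\eta)-f^*)\quad\text{for all }\eta\in S .$$

*In particular, along DGP each sequence $x_i(\eta^k)$ converges to $x^*$ at a linear rate.*

**Proof.** Let $\zeta\in X^*$, with $p_i$ as in Lemma 2.1. Since $\nabla f(\zeta)\in W^\perp=\{(\alpha_iz)_i:z\in\mathbb R^n\}$, the vectors $x_i(\zeta)$ have a common value $x$. By (1), $Q_ix+b_i=-\sqrt{\gamma_i}\,p_i$, so $x$ is feasible. The number $\lambda_i=\beta_i(\rho_i(\zeta_i)-1)\ge0$ vanishes unless $\|p_i\|_i=1$, that is, unless the $i$th constraint is active at $x$. Furthermore, $\alpha_i\zeta_i=-(\beta_i+\lambda_i)(Q_ix+b_i)$. Using $Q_0=\sum_i\beta_iQ_i$, the equation $A\zeta=e$ becomes

$$Q_0x+b_0+\sum_i\lambda_i(Q_ix+b_i)=0 .$$

These are the KKT conditions of the strictly convex primal problem, so $x=x^*$. The estimate now follows from (3), because $D(\eta,\zeta)=f(\eta)-f^*$ on $S$. □

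## References

[1] Bach, F., R. Jenatton, J. Mairal, G. Obozinski. 2012. Optimization with sparsity-inducing penalties. *Found. Trends Machine Learn.* **4** 1–106. arXiv:1108.0775.

[2] Beck, A., M. Teboulle. 2006. A linearly convergent dual-based gradient projection algorithm for quadratically constrained convex minimization. *Math. Oper. Res.* **31** 398–417.

[3] Drusvyatskiy, D., A. S. Lewis. 2018. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.* **43** 919–948. arXiv:1602.06661.

[4] Geman, D., G. Reynolds. 1992. Constrained restoration and the recovery of discontinuities. *IEEE Trans. Pattern Anal. Machine Intelligence* **14** 367–383.

[5] Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. National Bureau of Standards* **49** 263–265.

[6] Li, G., T. K. Pong. 2018. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.* **18** 1199–1232. arXiv:1602.02915.

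[7] Luo, Z. Q., P. Tseng. 1992. On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM J. Control Optim.* **30** 408–425.

[8] Necoara, I., O. Fercoq. 2025. Erratum to: Linear convergence of dual coordinate descent on nonpolyhedral convex problems. *Math. Oper. Res.* **50** 1935–1938.

[9] Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer Academic Publishers, Boston, MA.

[10] Polyak, B. T. 1987. *Introduction to Optimization*. Optimization Software, New York.

[11] Tseng, P. 2010. Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Math. Programming* **125** 263–295.

[12] Wang, X., T. K. Pong. 2024. Convergence rate analysis of a Dykstra-type projection algorithm. *SIAM J. Optim.* **34** 563–589. arXiv:2301.03026.

[13] Zhou, Z., A. M.-C. So. 2017. A unified approach to error bounds for structured convex optimization problems. *Math. Programming* **165** 689–728. arXiv:1512.03518.
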